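# Width-free estimates on normalized exponential networks with trained centres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Sun and Ji (2015) studied normalized exponential networks with prescribed centres and an $\ell_1$ bound on the output weights. They proposed random projection for the case in which the width $n$ exceeds the sample size $m$. We determine what becomes of their dimension-free rates when centres are trained or neurons are deleted. We assume bounded responses and a bounded input density on $[0,1]^d$, and leave the width, centres and scale parameter unrestricted. Under an $\ell_p$ bound with $1\le p<d-1$, the minimax excess error has exact order $m^{-2/(d+1)}$. For $p=1$ and $d\ge4$, least squares over all such networks attains this order. In the same case, every network can be pruned to $k$ reweighted neurons with squared error $O(k^{-2/(d-1)})$, and this order is optimal for pruning. Examples show that uniform learning fails if the density assumption is dropped or if the neurons have free biases.

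*Keywords:* Regression learning; Normalized neural networks; Covering number; Pruning; Minimax lower bound

## 1. Introduction

For sigmoidal networks, an $\ell_1$ bound on the output weights gives squared approximation error $O(1/k)$ with $k$ neurons (Barron, 1993). It also gives excess error of order $m^{-1/2}$, up to logarithms, from $m$ samples (see Hamers & Kohler, 2006). These exponents do not depend on the dimension, although the inner weights are trained.

Zhang, Li, Sun, and Ji (2015) gave bounds of the same form for the normalized exponential neurons

$$\phi_j(x)=\frac{e^{-B|x-a_j|}}{\sum_{i=1}^n e^{-B|x-a_i|}},\qquad j=1,\dots,n. \tag{1}$$

They replace the $n$ neurons by $k$ random linear combinations. Up to logarithms in $m$ and $n$, they state an added approximation error of $1/k$ and a sample error of $k/m$. Two restrictions separate this result from the sigmoidal theory.

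(1) **The centres are prescribed.** The points $a_j$ and the scale $B$ are not optimized, so the model is linear.

(2) **No neuron is deleted.** The $k$ combinations still require all $n$ distances.

This paper lifts both restrictions. The difficulty is that a neuron with output weight zero costs nothing under the $\ell_1$ bound, yet changes every other neuron through the denominator. A single $\phi_j$ therefore has unboundedly many parameters. We show that each neuron is nevertheless assembled from log-concave and Sobolev pieces, uniformly in all of these parameters.

For bounded responses and a bounded input density on $[0,1]^d$, $d\ge2$, the main contributions are as follows.

1. Under an $\ell_p$ bound, $1\le p<\infty$, the minimax exponent is $2/(2+\max\{p,d-1\})$. For $p<d-1$ the upper and lower bounds match up to constants.
2. For $p=1$ and $d\ge4$, least squares with unlimited width is minimax optimal. Large width causes no overfitting, but the rate $m^{-1/2}$ is out of reach of every estimator.
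3. For $p=1$ and $d\ge4$, the worst-case squared error of pruning to $k$ reweighted neurons has exact order $k^{-2/(d-1)}$. Retraining the $k$ neurons with bounded output weights gains at most a logarithmic factor, so the rate $1/k$ is out of reach too.

Section 2 fixes the notation and Section 3 gives the estimates. Section 4 discusses related work, Section 5 gives the counterexamples, and Section 6 concludes. Two proofs are placed in the appendices.

## 2. Preliminaries on neural networks and regression learning

Let $d\ge2$ and $X=[0,1]^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Lebesgue $L_2(X)$ norm. For $1\le p<\infty$, the hypothesis space is

$$\mathcal F_p=\Big\{\sum_{j=1}^n c_j\phi_j:\ n\ge1,\ B>0,\ a_j\in\mathbb R^d,\ \sum_j|c_j|^p\le1\Big\}.$$

Since the $\phi_j$ sum to one, $|\sum_j c_j\phi_j|\le\max_j|c_j|$. For a nonzero vector $w\in[0,\infty)^n$, the *weighted neurons* are

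$$\phi_j^w(x)=\frac{w_je^{-B|x-a_j|}}{Z_w(x)},\qquad Z_w(x)=\sum_i w_ie^{-B|x-a_i|}.$$

Thus $\ln w_j$ is a bias, and setting $w_j=0$ deletes neuron $j$.

The sample $\mathbf z=\{(x_l,y_l)\}_{l=1}^m$ is drawn independently from a distribution $\rho$ with regression function $f_\rho$. The expected and empirical square errors are $\mathcal E$ and $\mathcal E_{\mathbf z}$. We assume that

$$|y|\le M\ \text{almost surely, and}\ \rho_X\ \text{has a density on }X\text{ bounded by }\Lambda\ge1. \tag{2}$$

The minimax excess error of a class $\mathcal H$ is

$$\mathcal R_m(\mathcal H)=\inf_{\hat f}\sup_\rho\mathbf E\{\mathcal E(\hat f)-\mathcal E(f_\rho)\},$$

where $\rho$ satisfies (2) and $f_\rho\in M\mathcal H$. The covering number in $\|\cdot\|$ is $\mathcal N(\mathcal H,\varepsilon)$.

Put $\gamma=\max\{p,d-1\}$, and fix any $\beta$ with

$$\beta\ge d-1,\qquad \beta>p.$$

If $p<d-1$ we may take $\beta=\gamma$. Otherwise $\beta$ can be arbitrarily close to $\gamma$. Constants $C$, and those implicit in $\asymp$, depend only on $d,p,\beta,\Lambda$ and on auxiliary exponents fixed in the proofs.

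## 3. Learning and compressing networks with trained centres

We use the following known results.

**Lemma 3.1.** *Let $0<\eta\le1$.*

(a) (Dudley, 1974; Bronshtein & Ivanov, 1975.) *Let $K\subset X$ be nonempty, compact and convex. There are at most $C\eta^{-(d-1)/2}$ pairs $(v,\xi)$, with $v\in K$ and $\xi$ an outer unit normal at $v$, such that the outer polytope $X\cap\bigcap\{x:\langle x-v,\xi\rangle\le0\}$ exceeds the convex hull of the points $v$ in volume by at most $C\eta$.*

(b) (Bronshtein, 1976.) *The convex subsets of $X$ have an $\eta$-net, for the volume of the symmetric difference, of logarithmic size at most $C\eta^{-(d-1)/2}$.*

(c) (Kim & Samworth, 2016, Theorem 8 of the arXiv version.) *Consider log-concave densities whose mean has norm at most one and whose covariance is in a sufficiently small fixed neighbourhood of the identity. Their Hellinger entropy at radius $\eta$ is at most $C\eta^{-1}\ln^{3/2}(2/\eta)$ for $d=2$, and $C\eta^{-2}$ for $d=3$.*

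(d) (Birman & Solomjak, 1967.) *If $2q>d$, the unit ball of $W^{2,q}(X)$ has entropy at most $C\eta^{-d/2}$ in the uniform norm.*

(e) (Kur, Dagan, & Rakhlin, 2019, Corollary 1.) *For $d\ge4$, the empirical measure $P_m$ of $m$ uniform points of $X$ satisfies $\mathbf E\sup_{K\text{ convex}}|P_m(K)-\operatorname{vol}K|\le Cm^{-2/(d+1)}$.*

Fix a neuron $j$ and an integer $L\ge1$. Starting from $X$, subdivide each dyadic cube $Q$ as long as

$$\operatorname{diam}Q>\max\{1/B,\ \operatorname{dist}(Q,a_j)/(8L)\}.$$

This gives a finite partition $\mathcal Q_{j,L}$. Call one of its cubes *small* if its diameter is at most $1/B$, and *far* otherwise. A cube of side $2^{-i}$, $i\ge1$, lies within $CL2^{-i}$ of $a_j$, because its parent was subdivided. So there are at most $CL^d$ cubes of each size, and

$$\sum_{Q\in\mathcal Q_{j,L}}(\operatorname{vol}Q)^t\le C_tL^d\qquad(t>0). \tag{3}$$

Put $h_i(x)=B(|x-a_j|-|x-a_i|)$, so that $1/\phi_j=\sum_ie^{h_i}$. The set $\{h_i\le t\}$ is not convex for $0<t<B|a_i-a_j|$, so $\phi_j$ need not be quasi-concave. The key fact is that on a far cube one fixed multiplier repairs this, for all choices of the other centres.

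**Lemma 3.2.** *Let $Q$ be a far cube with centre $x_Q$ and diameter $\Delta$. Put*

$$\omega(x)=e^{|x-x_Q|^2/(8\Delta^2)},\qquad D_i=\operatorname{conv}\{x\in Q:h_i(x)\le L\},\qquad D=\bigcap_iD_i.$$

*For every nonzero $w\ge0$, the function $(\omega\sum_iw_ie^{h_i})^2$ is smooth and convex on $D$.*

**Proof.** Translate and scale so that $a_j=0$ and $B=1$. Fix $i$, and write $r=|x|$, $s=|x-a_i|$ and $h=r-s$. On $Q$ we have $r\ge8L\Delta>8L$.

We first show that $h\le L+1$ on $D_i$. Let $x=\sum_l\lambda_lv_l$ be a convex combination of points of $Q$ with $h(v_l)\le L$. Then $(|v_l|-L)^2\le|v_l-a_i|^2$. On averaging, the term $\sum_l\lambda_l|v_l-x|^2$ occurs on both sides and cancels. This leaves

$$r^2-2L\sum_l\lambda_l|v_l|+L^2\le s^2.$$

Since $\sum_l\lambda_l|v_l|\le(r^2+\Delta^2)^{1/2}\le r+\Delta^2/(2r)$, we get $(r-L)^2-s^2\le L\Delta^2/r$. Hence $h-L\le2L\Delta^2/r^2\le1$. In particular $s\ge r/2$ on $D_i$.

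Now differentiate in a unit direction. We have $|r'|,|s'|\le1$ and

$$h''=\frac{1-r'^2}{r}-\frac{1-s'^2}{s}=-\frac{(r'+s')h'}{r}-\frac{(1-s'^2)h}{rs}.$$

With $\mu=1/(8\Delta^2)$, it follows that on $D_i$

$$h''+h'^2\ge h'^2-\frac{2|h'|}{r}-\frac{2(L+1)}{r^2}\ge-\frac{2L+3}{r^2}\ge-\mu .$$

Thus $F=\sum_iw_ie^{h_i}$ satisfies $F''\ge-\mu F$ on $D$. Let $u=\ln(\omega F)$. Since $(\ln\omega)''=2\mu$ and $|(\ln\omega)'|\le\mu\Delta$,

$$u''\ge\mu-\big(u'-(\ln\omega)'\big)^2\ge\mu-2\mu^2\Delta^2-2u'^2\ge-2u'^2.$$

Therefore $(e^{2u})''\ge0$. □

Next we cut each neuron into layers. Write $[t]_a^b=\min\{\max\{t,a\},b\}$, and for $0\le\phi\le1$ put

$$T_L\phi=e^{-L/2}\Big(\big([e^L\phi]_1^e\big)^{1/2}-1\Big).$$

Then $0\le T_L\phi\le e^{-L/2}$ and $\sum_{L\ge1}T_L\phi=\sqrt\phi$. Let $(\phi_j)$ and $(\psi_j)$ be nonnegative families, each with sum at most one. We have $\sum_j(\sqrt{\phi_j}+\sqrt{\psi_j})^2\le4$, so two applications of the Cauchy–Schwarz inequality give

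$$\Big\|\sum_jc_j(\phi_j-\psi_j)\Big\|^2\le4\sum_jc_j^2\big\|\sqrt{\phi_j}-\sqrt{\psi_j}\big\|^2\le8\sum_{j,L}c_j^2L^2\|T_L\phi_j-T_L\psi_j\|^2. \tag{4}$$

Put $U_{j,L}=\{x\in X:\phi_j(x)\ge e^{-L-2}\}$ and $q=d-\frac12$. When working inside one cube, we identify it with $X$ by translation and scaling.

**Lemma 3.3.** *There are two fixed functions $\Psi_0,\Psi_1$ of $(t,x)$ with values in $[0,1]$, Lipschitz in $t$ with constant $C$ and zero at $t=0$, and a fixed ball $\mathcal W\subset W^{2,q}(X)$, with the following property. On each $Q\in\mathcal Q_{j,L}$,*

$$T_L\phi_j(x)=e^{-L/2}\Psi(g(x),x),$$

*where*

- *if $Q$ is far, $\Psi=\Psi_1$ and $g$ is log-concave, takes values in $[0,1]$ and vanishes outside $U_{j,L}$;*
- *if $Q$ is small, $\Psi=\Psi_0$, $g\in\mathcal W$, and either $g=0$ or $Q\subset U_{j,L}$.*

**Proof.** Let $Q$ be far. After rescaling, $\omega$ is a fixed function with $1\le\omega^2\le2$. Put

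$$G=(e^{-L}\omega/\phi_j)^2,\qquad K=\{x\in D:G(x)\le2\},\qquad g=e^{-G}\mathbf 1_K .$$

By Lemma 3.2, $g$ is log-concave. Also $K\subset U_{j,L}$. If $\phi_j(x)\ge e^{-L}$, then every $h_i(x)\le L$, and so $x\in K$. The formula therefore holds with

$$\Psi_1(t,x)=\big([\omega(x)^{-2}\ln(1/t)]_{e^{-2}}^{1}\big)^{-1/4}-1 .$$

This function vanishes for $t\le e^{-2}$ and is Lipschitz in $t$.

Let $Q$ be small. After rescaling, $B\sqrt d\le1$. The function $e^{-B|x-a|}/e^{-B|x_Q-a|}$ lies in $[e^{-1},e]$, has bounded gradient, and has Hessian at most $C(1+|x-a|^{-1})$. As $q<d$, taking convex combinations gives, for all nonzero $w\ge0$,

$$e^{-1}\le\frac{Z_w}{Z_w(x_Q)}\le e,\qquad\Big\|\frac{Z_w}{Z_w(x_Q)}\Big\|_{W^{1,\infty}}+\Big\|\frac{Z_w}{Z_w(x_Q)}\Big\|_{W^{2,q}}\le C. \tag{5}$$

Hence $\phi_j/\phi_j(x_Q)$, a quotient of two such functions, is bounded in $W^{2,q}$. Moreover $\ln\phi_j$ varies by at most $2$ on $Q$.

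Take $\Psi_0(t,x)=([t]_1^e)^{1/2}-1$. Choose $g=0$ if $e^L\phi_j\le1$ throughout $Q$, and $g=e$ if $e^L\phi_j\ge e$ throughout $Q$. Otherwise $e^{-2}\le e^L\phi_j\le e^3$ on $Q$, and we choose $g=e^L\phi_j$. □

**Lemma 3.4.** *Let $\mathcal L_v$ consist of the log-concave functions $g:X\to[0,1]$ with $\operatorname{vol}\{g>0\}\le v$. For $0<v,\eta\le1$,*

$$\ln\mathcal N(\mathcal L_v,\eta\sqrt v)\le C\eta^{-\beta}+C\ln(2/v).$$

**Proof.** By John's theorem, the support lies in a box of volume at most $Cv$. After enlarging the box, we may assume that its sides lie in $[v/C,C]$. Round one vertex and the edge vectors to a grid whose mesh is a small multiple of $v$, and dilate by two. The support then lies in one of $(2/v)^C$ fixed parallelepipeds of volume at most $Cv$. An affine change of variables reduces the lemma to $v=1$.

Let $d\in\{2,3\}$. We may assume $\|g\|\ge\eta$. The log-concave density $g^2/\|g\|^2$ is supported in $X$ and bounded by $\eta^{-2}$, so its covariance eigenvalues lie in $[\eta^4/C,d]$. One of $(2/\eta)^C$ fixed affine maps sends it into the class of Lemma 3.1(c). The Hellinger distance is affine invariant, and $\|g\|$ can be rounded to a multiple of $\eta$. This proves the claim, since $\beta\ge d-1$ and $\beta>1$.

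Let $d\ge4$. For $g,\tilde g:X\to[0,1]$, let $E(t)$ be the set on which $t$ lies strictly between $g$ and $\tilde g$. If $2^{-i}<|g-\tilde g|\le2^{1-i}$ at a point, that point belongs to some $E(l2^{-i})$. Hence

$$\|g-\tilde g\|^2\le4\sum_{i\ge1}4^{-i}\sum_{0<l<2^i}\operatorname{vol}E(l2^{-i}). \tag{6}$$

Put $\eta_i=\eta^22^{3i/4}$. Because $3(d-1)/8>1$,

$$\sum_{i\ge1}2^{-i}\eta_i\le C\eta^2,\qquad\sum_{i\ge1}2^i\eta_i^{-(d-1)/2}\le C\eta^{-(d-1)}. \tag{7}$$

For each $i$ with $\eta_i<1$, record the convex sets $\{g>l2^{-i}\}$ to accuracy $\eta_i$ by Lemma 3.1(b). By (7), the number of records has logarithm at most $C\eta^{-(d-1)}$. By (6) and (7), functions with the same record are within $C\eta$ of each other. □

The lower bounds use the following families.

**Lemma 3.5.** *Let $b\in\{p,d-1\}$ and $N\ge1$. There are disjoint sets $E_1,\dots,E_N\subset X$ of equal volume $V$, a number $\alpha\in(0,1]$ with $\alpha^2V\asymp N^{-1-2/b}$, and a function $f_0$ vanishing on these sets, such that all the functions*

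$$f_\sigma=f_0+\alpha\sum_l\sigma_l\mathbf 1_{E_l},\qquad\sigma\in\{0,1\}^N,$$

*lie in the $L_2$ closure of $\mathcal F_p$. For $b=d-1$, one can take $\alpha=1$ and every $f_\sigma$ a limit of single neurons.*

**Proof.** For distinct centres, $\phi_j$ tends almost everywhere to the indicator of the Voronoi cell of $a_j$ as $B\to\infty$. For $b=p$, use collinear centres whose cells are $N$ equal slabs, with $\alpha=N^{-1/p}$ and $f_0=0$.

For $b=d-1$, a convex polytope with $a_1$ in its interior is the cell of $a_1$ when the other centres are the reflections of $a_1$ in the facet hyperplanes. So the indicator of every convex body is a limit of single neurons. The ball inscribed in $X$ has $N$ disjoint congruent caps of volume $\asymp N^{-(d+1)/(d-1)}$. Removing any of them leaves a convex body. □

We can now estimate the covering number of the whole class.

**Theorem 3.6.** *For $0<\varepsilon\le1/C$,*

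$$C^{-1}\varepsilon^{-\gamma}\le\ln\mathcal N(\mathcal F_p,\varepsilon)\le C\varepsilon^{-\beta}.$$

*In particular, $\ln\mathcal N(\mathcal F_p,\varepsilon)\asymp\varepsilon^{-(d-1)}$ when $p<d-1$.*

**Proof.** The Varshamov–Gilbert bound and Lemma 3.5 give $2^{N/8}$ functions at mutual distance at least $N^{-1/\gamma}/C$. This proves the lower bound.

For the upper bound, round the coefficients towards zero to multiples of $\varepsilon$. The network changes by at most $\varepsilon$ uniformly, and at most $\varepsilon^{-p}$ coefficients remain nonzero. Number these neurons first, and let $c_j$ denote the rounded values. To each triple $(j,L,Q)$ with $Q\in\mathcal Q_{j,L}$, assign the mass

$$u=c_j^2L^2e^{-L}\operatorname{vol}(Q\cap U_{j,L}).$$

*Step 1: the masses are summable.* We claim that

$$\sum u^\kappa\le C_\kappa\qquad\text{whenever }p/(p+2)<\kappa<1. \tag{8}$$

Choose $0<\lambda<\kappa$ with $2\kappa/(1-\lambda)\ge p$. Since the neurons sum to one, $\sum_j\operatorname{vol}U_{j,L}\le e^{L+2}$. Hölder's inequality then gives

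$$\sum_j|c_j|^{2\kappa}(\operatorname{vol}U_{j,L})^\lambda\le e^{(L+2)\lambda}.$$

Now use $\operatorname{vol}(Q\cap U_{j,L})^\kappa\le(\operatorname{vol}Q)^{\kappa-\lambda}(\operatorname{vol}U_{j,L})^\lambda$ and (3). The sum in (8) is at most $C\sum_LL^{d+2}e^{-(\kappa-\lambda)L}$, as claimed.

Fix $\kappa=\beta/(\beta+2)$. Call a triple *heavy* if $u\ge\varepsilon^{\beta+2}$, and *light* otherwise. By (8), the light triples have total mass at most $C\varepsilon^2$. By (8) with a slightly smaller exponent, there are at most $C\varepsilon^{-\beta_0}$ heavy triples, for some $\beta_0\in(p,\beta)$.

*Step 2: a finite record.* Record the nonzero coefficients and the list of heavy triples. For each heavy triple, also record whether $Q$ is small or far, and the power $v$ of two with

$$v/2<\operatorname{vol}(Q\cap U_{j,L})/\operatorname{vol}Q\le v.$$

For a heavy triple, $L\le C\ln(1/\varepsilon)$, and both $v$ and $\operatorname{vol}Q$ are at least $\varepsilon^{\beta+2}$. Each entry thus has at most $\varepsilon^{-C}$ possible values. The number of lists has logarithm at most $C\varepsilon^{-\beta_0}\ln(1/\varepsilon)\le C\varepsilon^{-\beta}$.

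The list determines $\bar u=c_j^2L^2e^{-L}v\operatorname{vol}Q\in[u,2u]$. Put

$$\eta^2=\varepsilon^2\bar u^{\kappa-1}\le1,$$

and record the function $g$ of Lemma 3.3 to accuracy $\eta\sqrt v$. For a far cube use Lemma 3.4. For a small cube either $g=0$ or $v=1$, and we use Lemma 3.1(d) with $d/2\le\beta$. The logarithmic cost is at most

$$C\eta^{-\beta}+C\ln(1/\varepsilon)=C\varepsilon^{-\beta}\bar u^\kappa+C\ln(1/\varepsilon).$$

By Step 1, these costs sum to at most $C\varepsilon^{-\beta}$.

*Step 3: the record determines the network.* Apply (4) to two networks with the same record. A heavy triple contributes at most $C\bar u\eta^2=C\varepsilon^2\bar u^\kappa$. For each $(j,L)$, the complement of the heavy cubes is the same set for both networks. These complements contribute at most a constant times the two total light masses. The networks are therefore within $C\varepsilon$ of each other. □

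The covering number determines the learning rate.

**Theorem 3.7.** *For all $m\ge1$,*

$$C^{-1}M^2m^{-2/(2+\gamma)}\le\mathcal R_m(\mathcal F_p)\le CM^2m^{-2/(2+\beta)}.$$

*In particular, $\mathcal R_m(\mathcal F_p)\asymp M^2m^{-2/(d+1)}$ when $p<d-1$.*

**Proof.** Let $\hat f$ minimize $\mathcal E_{\mathbf z}$ over an $M\varepsilon$-net $\mathcal H\subset M\mathcal F_p$ given by Theorem 3.6. For $f\in\mathcal H$, the variable $(f(x)-y)^2-(f_\rho(x)-y)^2$ is bounded by $4M^2$, and its second moment is at most $16M^2$ times its mean. Bernstein's inequality and a union bound give, with probability $1-\delta$,

$$\mathcal E(\hat f)-\mathcal E(f_\rho)\le2\min_{f\in\mathcal H}\{\mathcal E(f)-\mathcal E(f_\rho)\}+\frac{CM^2\ln(2\#\mathcal H/\delta)}{m}.$$

The minimum is at most $\Lambda M^2\varepsilon^2$. Take $\varepsilon\asymp m^{-1/(2+\beta)}$ and integrate the tail.

For the lower bound, use Lemma 3.5 with $N=\lceil m^{\gamma/(\gamma+2)}\rceil$. Let $x$ be uniform, and let $y=\pm M$ have conditional mean $Mf_\sigma(x)/2$. Changing one bit of $\sigma$ changes the law of the sample by Kullback–Leibler divergence at most $Cm\alpha^2V\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $M^2N\alpha^2V/C\asymp M^2m^{-2/(\gamma+2)}$.

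Finally, estimators may be clipped to $[-M,M]$. Their risk in this model is then $L_2$-continuous in $f_\rho$, so passing to the closure of the class does not change the supremum. □

For the $\ell_1$ constraint in dimension at least four, no net is needed.

**Theorem 3.8.** *Let $d\ge4$, $R\ge M$ and $0<\delta<1$, and assume (2). With probability at least $1-\delta$, every $f_{\mathbf z}\in R\mathcal F_1$ whose empirical error is within $R^2/m$ of the infimum over $R\mathcal F_1$ satisfies*

$$\mathcal E(f_{\mathbf z})-\inf_{f\in R\mathcal F_1}\mathcal E(f)\le CR^2\Big(m^{-2/(d+1)}+\sqrt{\ln(2/\delta)/m}\Big).$$

Chaining with Theorem 3.6 alone would lead to the slower order $m^{-1/(d-1)}$. The proof, in Appendix A, instead uses Lemma 3.3 to reduce the empirical process to one indexed by convex sets and a Sobolev ball.

The last result concerns compression by deleting neurons.

**Theorem 3.9.** *Let $d\ge4$ and $k\ge2$.*

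(i) *For every $f=\sum_jc_j\phi_j\in\mathcal F_1$ there is a nonzero $w\ge0$, with at most $k$ nonzero entries, such that*

$$\Big\|f-\sum_jc_j\phi_j^w\Big\|^2\le Ck^{-2/(d-1)}.$$

(ii) *For some network in $\mathcal F_1$, every such $w$ has squared error at least $C^{-1}k^{-2/(d-1)}$.*

(iii) *Some $f\in\mathcal F_1$ has squared distance at least $C^{-1}(k\ln k)^{-2/(d-1)}$ from every weighted network with $k$ neurons and coefficients in $[-1,1]$, whatever its centres, weights and scale.*

For (i), we find $k$ linear equations in $w$ that force the error to be small, and apply Carathéodory's theorem. The details of all three parts are in Appendix B.

The upper bounds of Theorems 3.6–3.9 also hold for ordinary softmax neurons $\phi_j\propto e^{\langle b_j,x\rangle+t_j}$ with arbitrary $b_j$ and $t_j$. There $1/\phi_j$ is already convex, and the proofs apply with $X$ as the only, far, cube, $D=X$ and $\omega=1$.

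## 4. Related work

### 4.1. Comparison with generalization and compression bounds

The constraint of Zhang et al. (2015) corresponds to $p=1$ and $R=M\ln m$. Their argument, like that of Maillard and Munos (2009), concerns a linear space fixed in advance. Our lower bounds do not contradict results in that setting. They show that for $d\ge4$ its exponents cannot be extended to trained centres or to deletion of neurons.

With prescribed centres and scale, rounding the coefficients gives entropy at most $C\varepsilon^{-p}\ln(n/\varepsilon)$. Compared with prescribed centres of polynomial number, training thus worsens the minimax exponent exactly when $p<d-1$.

For softmax attention, Edelman, Goel, Kakade, and Zhang (2022) and Trauger and Tewari (2024) give capacity bounds that depend mildly, or not at all, on the number of tokens. These bounds grow with the norms of the inner weights. Liberty, Andoni, and Kleiner (2026) give nearly optimal attention coresets for uniform error and bounded values, with size exponential in the query radius. Our estimates do not depend on the inner weights at all. In exchange, they require fixed dimension, mean square error and summable coefficients. We know of no earlier sharp learning or pruning rate for the networks (1) with both width and scale unrestricted.

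### 4.2. Comparison with shape-constrained estimation

The exponent $2/(d+1)$ is familiar from the estimation of convex sets and log-concave densities. The cap construction in Lemma 3.5 is classical and appears, for example, in Kim and Samworth (2016). Kur et al. (2019) and Han (2021) proved optimality of empirical risk minimizers by passing to convex level sets, and Appendix A follows that idea. Reweighting by Carathéodory's theorem and counting sign patterns are also standard devices.

These results do not apply directly here, because the neurons are not quasi-concave and a network is a signed sum of arbitrarily many of them. The new steps are Lemmas 3.2 and 3.3, the summation through (4) and (8), and the linear equations of Appendix B.

## 5. Examples and analysis

Three natural extensions of Theorem 3.7 are false.

**Proposition 5.1.** *Let $d\ge2$ and $m\ge3$. The minimax excess error is at least $M^2/C$ in each of the following cases.*

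(a) *The class is $\mathcal F_1$ and the density condition in (2) is dropped.*

(b) *The input is uniform and the class consists of all $t\phi_1^w$ with $|t|\le1$, where the weights, centres and scale are free.*

(c) *The input is uniform and the class consists of all $t\sum_jA_j\phi_j$ with $|t|\le1$, where the centres and scale are free and $A$ is a fixed sign vector with at least $m$ entries of each sign.*

**Proof.** In each case we find $m$ disjoint sets of probability $\asymp1/m$ on which two values can be prescribed independently by limits of members of the class. Assouad's lemma then applies as in Theorem 3.7.

(a) Let $\rho_X$ be uniform on $m$ equally spaced points of a circle centred at $a_1$. Each point can be separated from $a_1$ and the other points by the bisector of $a_1$ and one further centre. Include any subset of these centres, and let $B\to\infty$.

(b) Put the origin and $a_1$ at the centre of $X$. Choose $m$ disjoint circular cones with axes $\xi_l$ and half-angle $\theta\asymp m^{-1/(d-1)}$. For any subset of them, add centres $\tau\xi_l$ with weights $e^{-(\cos\theta)/\tau}$. Take $w_1=1$ and $B=\tau^{-2}$. As $\tau\to0$,

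$$\tau^{-1}\big(|x|-|x-\tau\xi_l|\big)\to\langle\xi_l,x/|x|\rangle .$$

So $\phi_1^w$ tends almost everywhere to zero on the chosen cones and to one elsewhere.

(c) Place a centre of the desired sign at the middle of each of $m$ equal slabs. Move the unused centres far from $X$, and let $B\to\infty$. □

Part (c) is the compressed class of Zhang et al. with one Bernoulli row, after the centres are freed. Random projection can thus destroy the capacity control that the uncompressed $\ell_1$ ball has. Part (b) shows that Theorem 3.7 depends on the precise form of (1): biases destroy uniform learnability for the Euclidean distance, although they are harmless for ordinary softmax neurons.

## 6. Conclusions

In fixed dimension and under a bounded input density, an $\ell_p$ bound on the output weights controls normalized exponential networks of every width and scale. For $p=1$ and $d\ge4$, the exact learning and pruning rates are $m^{-2/(d+1)}$ and $k^{-2/(d-1)}$.

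For $p\ge d-1$, which includes the planar case, we have determined only the exponent of the learning rate. A logarithmic gap remains in Theorem 3.9(iii). The constants depend on $d$, and we make no claim of computational efficiency.

## Appendix A. Proof of Theorem 3.8

Let $\zeta_l$ be independent random signs, and put

$$\operatorname{Rad}_m(\mathcal H)=\mathbf E\sup_{f\in\mathcal H}\Big|\sum_{l\le m}\zeta_lf(x_l)\Big|,\qquad\kappa=\frac{d-1}{d+1}>\frac12 .$$

By symmetrization, contraction and the bounded differences inequality, it suffices to prove $\operatorname{Rad}_m(\mathcal F_1)\le Cm^\kappa$.

We may assume that $\rho_X$ is uniform. Indeed, the uniform law is a mixture in which $\rho_X$ has weight $1/\Lambda$. A uniform sample of size $\lceil2\Lambda m\rceil$ contains $m$ points from this component with probability at least $1/2$. By Jensen's inequality, discarding points does not increase the Rademacher average.

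The class $\mathcal F_1$ lies in the absolutely convex hull of the single neurons. By contraction, it is enough to treat their square roots $\sum_LT_L\phi$.

Let $\mathcal A$ be the class of all functions $\Psi(g(x),x)$ of the two kinds in Lemma 3.3. Then

$$\operatorname{Rad}_m(\mathcal A)\le Cm^\kappa. \tag{9}$$

To see this, remove $\Psi$ by contraction. A log-concave $g$ with values in $[0,1]$ is an average of indicators of convex sets, so Lemma 3.1(e) applies after desymmetrization. The ball $\mathcal W$ has uniform entropy at most $C\eta^{-(d+1)/2}$, and $(d+1)/2>2$. The truncated entropy integral therefore gives $Cm^\kappa$ for $\mathcal W$ as well.

For a dyadic cube $Q$, let $m_Q$ be the number of sample points in $Q$. With $\mathcal A$ rescaled to $Q$, put

$$S_Q=\sup_{f\in\mathcal A}\Big|\sum_{x_l\in Q}\zeta_lf(x_l)\Big|.$$

Conditioning on $m_Q$ and using (9) gives $\mathbf ES_Q\le C(m\operatorname{vol}Q)^\kappa$.

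Let $I=\lceil\log_2m\rceil$. Let $\Xi$ be the maximum of $|S_Q-\mathbf ES_Q|$ and $|m_Q-\mathbf Em_Q|$ over all dyadic cubes of side at least $2^{-I}$. There are at most $Cm^d$ such cubes. Changing one pair $(x_l,\zeta_l)$ changes each variable by at most two. Hence $\mathbf E\Xi\le C\sqrt{m\ln(2m)}$.

For any neuron and any $L$, the partition has at most $CL^d$ cubes of each size. Its cubes of side less than $2^{-I}$ are covered by $CL^d$ dyadic cubes of side $2^{-I}$, each with $\mathbf Em_Q\le1$. By Lemma 3.3,

$$\Big|\sum_l\zeta_lT_L\phi(x_l)\Big|\le CL^de^{-L/2}\Big(\sum_{i=0}^I\big\{(m2^{-id})^\kappa+\Xi\big\}+1+\Xi\Big).$$

The right side does not depend on the neuron. Summing over $L$ and taking expectations gives $Cm^\kappa+C\sqrt m\,\ln^{3/2}(2m)\le Cm^\kappa$. □

## Appendix B. Proof of Theorem 3.9

**Part (i).** We first prove a local statement.

*Claim.* For each triple $(j,L,Q)$ and $0<\eta<1$, there are at most $C\eta^{-(d-1)}$ linear equations in $w$, satisfied by $w=\mathbf 1$, such that every solution $w\ge0$ obeys

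$$\int_Q(T_L\phi_j-T_L\phi_j^w)^2\le C\eta^2e^{-L}\operatorname{vol}Q. \tag{10}$$

Rescale $Q$ to the unit cube, and always include the equation $w_j=1$.

*Small cubes.* Require $Z_w(x_Q)=Z_{\mathbf 1}(x_Q)$. Also require $Z_w-Z_{\mathbf 1}$ to be orthogonal to the affine functions on each cell of a grid of mesh $\asymp\sqrt\eta$. These are $C\eta^{-d/2}$ equations. Since $q\ge2$, Poincaré's inequality and (5) give

$$\|Z_w-Z_{\mathbf 1}\|\le C\eta Z_{\mathbf 1}(x_Q).$$

Hence $\|\ln\phi_j-\ln\phi_j^w\|\le C\eta$. This gives (10), because $e^{L/2}T_L\phi$ is a Lipschitz function of $\ln\phi$.

*Far cubes, outside $D$.* If $D$ is empty, Helly's theorem gives at most $d+1$ sets $D_i$ with empty intersection. Otherwise apply Lemma 3.1(a) to $D$ with accuracy $\eta^2$. Each open half-space $\{\langle x-v,\xi\rangle>0\}$ misses $D$. By Helly's theorem, it misses the intersection of at most $d+1$ of the $D_i$.

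Require $w_i=1$ for all the indices so selected. Apart from a set of volume $C\eta^2$, each $x\in Q\setminus D$ has $h_i(x)>L$ for a selected $i$. At such a point, both layers in (10) vanish.

*Far cubes, inside $D$.* Suppose $D$ is nonempty. By Lemma 3.2, $G_w=(e^{-L}\omega/\phi_j^w)^2$ is convex on $D$. On $D$ we have $T_L\phi_j^w=e^{-L/2}\Psi_1(e^{-G_w},x)$. Write $G=G_{\mathbf 1}$. Matching the value and gradient of $G_w$ to those of $G$ at a point amounts to $d+1$ linear equations, namely those for $\sum_iw_ie^{h_i}$.

Let $\eta_i$ be as in (7). For each $i$ with $\eta_i<1$ and each $t=l2^{-i}\in(0,1)$, put

$$\tau=\ln(1/t),\qquad K=\{x\in D:G(x)\le\tau\}.$$

If $K$ is empty, match the value and gradient at a minimizer of $G$ on $D$. Convexity then gives $G_w>\tau$ on $D$.

If $K$ is nonempty, match them at the points $v$ given by Lemma 3.1(a) with accuracy $\eta_i$. On the convex hull of these points, both $G$ and $G_w$ are at most $\tau$. If $x\in D$ and $G_w(x)<\tau$, then for every $v$

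$$G(v)+\langle\nabla G(v),x-v\rangle\le G_w(x)<\tau .$$

Since $G(v)\le\tau$, an initial part of the segment from $v$ to $x$ lies in $K$. Thus $\langle x-v,\xi\rangle\le0$, and $x$ belongs to the outer polytope. So does every point of $D$ with $G(x)<\tau$.

It follows that $\tau$ lies strictly between $G$ and $G_w$ only on a set of volume $C\eta_i$. Apply (6) and (7) to $e^{-G}\mathbf 1_D$ and $e^{-G_w}\mathbf 1_D$. They give both (10) and the stated number of equations. This proves the claim.

Now put $\kappa=(d-1)/(d+1)$ and $u=c_j^2L^2e^{-L}\operatorname{vol}Q$. Since $2\kappa>1$, the bound (3) gives $\sum u^\kappa\le C$.

Fix $\varepsilon>0$. For each triple with $u>\varepsilon^{d+1}$, impose the equations of the claim with $\eta^2=\varepsilon^2u^{\kappa-1}$. There are at most $C\varepsilon^{-(d-1)}u^\kappa$ of them, and the triple contributes at most $C\varepsilon^2u^\kappa$ to (4). Every other triple contributes at most $Cu\le C\varepsilon^2u^\kappa$ without any equations. Add the equation $w_1=1$.

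We obtain at most $1+C\varepsilon^{-(d-1)}$ equations, and every nonnegative solution has squared error at most $C\varepsilon^2$. The system has the solution $\mathbf 1$. By Carathéodory's theorem for cones, it has a nonnegative solution with no more nonzero entries than there are equations. Taking $\varepsilon$ to be a large multiple of $k^{-1/(d-1)}$ proves (i).

**Part (ii).** Put the origin at the centre of $X$, and let $K$ be the ball of radius $1/4$. Take $f=\phi_1$, with $a_1=0$ and the other centres on the sphere of radius $1/2$. Choose a sequence of such networks with $B\to\infty$ and $f\to\mathbf 1_K$. For each, take any $w$ with at most $k$ nonzero entries. It suffices to show that the lower limit of $\|\phi_1^w-\mathbf 1_K\|^2$ is at least $k^{-2/(d-1)}/C$.

We may assume $w_1>0$. Pass to a subsequence along which the other retained centres converge to points $\xi_i/2$, and $B^{-1}\ln(w_1/w_i)\to t_i\in[-\infty,\infty]$. Then $\phi_1^w$ converges almost everywhere to the indicator of

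$$P=\bigcap_i\{x:|x|-|x-\xi_i/2|<t_i\}.$$

Constraints with $t_i\ge1/2$ can be dropped. If some $t_i\le-1/2$, then $P$ is empty and we are done. Otherwise, squaring shows that in polar coordinates $P=\{r\vartheta:r\ell(\vartheta)<1/4\}$, where

$$\ell=\max\{0,\max_i\ell_i\},\qquad\ell_i(\vartheta)=\frac{\langle\xi_i,\vartheta\rangle-2t_i}{1-4t_i^2}.$$

Each $\ell_i$ is affine with slope at least one.

Let $\nu$ be the uniform probability on the sphere, and let $\eta$ be a small multiple of $k^{-2/(d-1)}$. Consider the caps $\{\ell_i>1-\eta\}$. If $\max\ell_i\le1+3\eta$, the cap has height at most $4\eta$. All such caps together have measure at most $Ck\eta^{(d-1)/2}\le1/2$.

Each remaining cap has at most twice the height of the concentric cap $\{\ell_i>1+\eta\}$. By the Vitali covering lemma, their union has measure at most $C\nu\{\ell>1+\eta\}$. Therefore

$$\tfrac12\le\nu\{\ell\le1-\eta\}+C\nu\{\ell>1+\eta\}.$$

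So $|\ell-1|\ge\eta$ on a fixed fraction of the sphere, and $\operatorname{vol}((P\cap X)\triangle K)\ge\eta/C$. This proves (ii).

**Part (iii).** Take the cap family of Lemma 3.5. Suppose each $f_\sigma$ has a weighted $k$-neuron approximant $g_\sigma$, with coefficients in $[-1,1]$, such that $\|f_\sigma-g_\sigma\|^2\le\eta NV$. Here $\eta$ is a small absolute constant.

Choose $x_l$ uniformly in $E_l$. For some choice of these points, the average over $\sigma$ of $\sum_l(g_\sigma(x_l)-\sigma_l)^2$ is at most $\eta N$. So for at least half of all $\sigma$, which we call good, $|g_\sigma(x_l)-\sigma_l|<1/4$ for all but $32\eta N$ indices.

Write $s_i(x)=\ln w_i-B|x-a_i|$. The *type* of a network records the interval of length $1/4$ containing each coefficient, and the truth values of

$$s_i(x_l)-s_j(x_l)\le t,\qquad i,j\le k,\quad l\le N,\quad t\in\tfrac1{100}\mathbb Z,\quad|t|\le1+\ln(100k).$$

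At each $x_l$, the type identifies a largest score $s_j$. It determines each $e^{s_i-s_j}$ up to a factor $e^{1/100}$, or shows that it is below $1/(100k)$. For two networks of the same type, the vectors of neuron values at $x_l$ thus differ by at most $0.06$ in $\ell_1$. Their outputs differ by less than $1/2$.

Hence two good vectors $\sigma$ whose approximants have the same type differ in at most $64\eta N$ places. For small $\eta$, each type accounts for at most $2^{N/2}$ good vectors.

After squaring twice, each inequality above is decided by the signs of a bounded number of polynomials of bounded degree in the $k(d+1)+1$ parameters $a_i,\ln w_i,B$. Any $S\ge r$ polynomials of bounded degree in $r$ variables take at most $(CS)^r$ sign vectors (Warren, 1968; Goldberg & Jerrum, 1995). So there are at most $(Nk)^{Ck}$ types, and

$$2^{N/2-1}\le(Nk)^{Ck}.$$

This fails when $N$ is a sufficiently large multiple of $k\ln k$. For that $N$, some $f_\sigma$ has squared distance at least $\eta NV\asymp(k\ln k)^{-2/(d-1)}$ from every approximant. Since $f_\sigma$ is a limit of single neurons, (iii) follows. □
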